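# Sharp Parameter Threshold and Convergence Rate of an Approximation Method for Linear-Quadratic Non-Lipschitz Programs with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mathematical programs with switching constraints (MPSCs) whose objective contains the term $\|Dx\|_p^p$, $0<p<1$. The approximation method of Lv, Peng and Wan relaxes the switching constraints with a parameter $t$ and regularizes the non-Lipschitz term with a parameter $\epsilon$. We show that its second-order convergence theorem fails unless these parameters are coupled. For a quadratic smooth part and affine constraint functions, we find the exact coupling: a parameter sequence guarantees that limits of second-order points are strongly stationary under the MPSC linear independence qualification if and only if $\|\epsilon\|=o(\sqrt t)$. In the same setting, $Dx$ converges at the rate $O(t^{1/4}+\|\epsilon\|^{1/2})$ for every parameter sequence, without strict complementarity or a second-order sufficient condition. Neither exponent can be increased in a bound valid in all dimensions. Further examples show that quadratic objectives cannot be replaced by polynomial ones, and that linear independence cannot be replaced by the Mangasarian–Fromovitz qualification.

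**Keywords:** switching constraint; non-Lipschitz; strong stationarity; convergence rate; lower bound

## 1. Introduction

A switching constraint requires at least one of two functions to vanish. Such constraints arise in optimal control and in either–or models. Their weak, Mordukhovich and strong (W-, M-, S-) stationarity conditions were introduced by Mehlitz [1]. Following the work of Guo and Chen [2] on complementarity constraints, Lv, Peng and Wan [3] added a sparsity term and studied

$$
\begin{array}{ll}
\min\limits_{x\in\mathbb R^n} & f(x)+\|Dx\|_p^p\\
\text{s.t.} & g_i(x)\le 0,\ i\in\mathcal I,\qquad h_j(x)=0,\ j\in\mathcal J,\qquad G_\ell(x)H_\ell(x)=0,\ \ell\in\mathcal K,
\end{array}\tag{1}
$$

where $0<p<1$ and $D\in\mathbb R^{r\times n}$ has rows $D_i^T$. They proposed to solve a sequence of problems

$$
\begin{array}{ll}
\min\limits_{x\in\mathbb R^n} & f(x)+\sum_{i=1}^r(|D_i^Tx|+\epsilon_i)^p\\
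\text{s.t.} & g_i(x)\le 0,\ i\in\mathcal I,\qquad h_j(x)=0,\ j\in\mathcal J,\qquad |G_\ell(x)H_\ell(x)|\le t,\ \ell\in\mathcal K.
\end{array}\tag{2}
$$

The relaxation in (2) is due to Scholtes [4]. For complementarity constraints, he proved that limits of second-order points are M-stationary under linear independence. To obtain S-stationarity he also assumed upper level strict complementarity. Ralph and Wright [5] derived convergence rates under second-order sufficient conditions, and Lämmel and Shikhman [6] analyzed the relaxation near nondegenerate stationary points. For switching constraints, Kanzow, Mehlitz and Steck [7] showed that limits of KKT points are in general only W-stationary. In all these works the objective stays fixed.

In (2) the objective changes as well. Theorem 8 of [3] states that limits of second-order points are S-stationary under the MPSC Mangasarian–Fromovitz (MPSC-MF) qualification, and it imposes no relation between $\epsilon$ and $t$. Its proof uses the stronger linear independence (MPSC-LI) qualification and divides by a limiting multiplier that may be zero. One would like to decrease $\epsilon$ slowly, because the Lipschitz constant of the $i$th regularized term grows like $\epsilon_i^{p-1}$. We determine how slowly this can be done.

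We call (1) *linear-quadratic* if $f$ is a polynomial of degree at most two, not necessarily convex, and $g_i,h_j,G_\ell,H_\ell$ are affine. This includes $\ell_p$-regularized least squares with affine constraint functions. Our contributions are the following.

1. For linear-quadratic problems under MPSC-LI, the condition $\|\epsilon\|=o(\sqrt t)$ makes limits of second-order points S-stationary. Every parameter sequence violating it fails for some strongly convex quadratic $f$, even if strict local minimizers of (2) are computed.
2. In the same setting, $Dx$ converges at the rate $O(t^{1/4}+\|\epsilon\|^{1/2})$, with no further nondegeneracy assumption. The exponent $1/2$ is attained in two variables. Examples of growing dimension show that $1/4$ cannot be increased.
3. For polynomial $f$ of degree $2m$, the stronger condition $\|\epsilon\|=o(t^{m/(m+1)})$ is necessary. Under MPSC-MF, no parameter sequence guarantees even M-stationarity.

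The upper bounds rely on the negativity of the fourth derivative of $|\cdot|^p$ away from zero. Hu, Li, Meng and Yang [8] used this sign to prove quadratic growth at local minimizers of unconstrained $\ell_p$-regularized least squares. Here the limit need not be a local minimizer, and the curvature of the relaxed constraints must be controlled on several scales at once.

Section 2 fixes the notation. Section 3 proves the upper bounds, Section 4 constructs the lower bounds, and Section 5 concludes.

## 2. Notations and Preliminaries

Throughout, $p\in(0,1)$ is arbitrary but fixed, $f$ is a polynomial, and $g_i,h_j,G_\ell,H_\ell$ are affine. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sign}0=[-1,1]$. For a feasible point $\bar x$ of (1) we use the following index sets.

| Set | Condition | Set | Condition |
|---|---|---|---|
| $I_{D0}$ | $D_i^T\bar x=0$ | $I_G$ | $G_\ell(\bar x)=0\ne H_\ell(\bar x)$ |
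| $I_{D\ne}$ | $D_i^T\bar x\ne0$ | $I_H$ | $G_\ell(\bar x)\ne0=H_\ell(\bar x)$ |
| $I_g$ | $g_i(\bar x)=0$ | $I_{GH}$ | $G_\ell(\bar x)=H_\ell(\bar x)=0$ |

**Definition 1** ([3])**.** *A feasible point $\bar x$ is W-stationary if there are multipliers such that*

$$
\nabla f(\bar x)+\sum_{i=1}^r\gamma_iD_i+\sum_{i\in I_g}\mu_i\nabla g_i+\sum_{j\in\mathcal J}\nu_j\nabla h_j+\sum_{\ell\in\mathcal K}(\alpha_\ell\nabla G_\ell+\beta_\ell\nabla H_\ell)=0,
$$

*where $\gamma_i=p|D_i^T\bar x|^{p-1}\operatorname{sign}(D_i^T\bar x)$ on $I_{D\ne}$, $\mu\ge0$, $\alpha_\ell=0$ on $I_H$, and $\beta_\ell=0$ on $I_G$. It is M-stationary if the multipliers can be chosen with $\alpha_\ell\beta_\ell=0$ on $I_{GH}$. It is S-stationary if they can be chosen with $\alpha_\ell=\beta_\ell=0$ on $I_{GH}$.*

**Definition 2** ([3])**.** *MPSC-LI holds at $\bar x$ if the vectors*

$$
D_i\ (i\in I_{D0}),\quad \nabla g_i\ (i\in I_g),\quad \nabla h_j\ (j\in\mathcal J),\quad \nabla G_\ell\ (\ell\in I_G\cup I_{GH}),\quad \nabla H_\ell\ (\ell\in I_H\cup I_{GH})
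$$

*are linearly independent. MPSC-MF holds if no nontrivial combination of them with nonnegative coefficients on the $\nabla g_i$ is zero.*

**Definition 3.** *A feasible point $x$ of (2) is a second-order point if there are multipliers with the following two properties.*

*(a) We have*

$$
\nabla f(x)+\sum_i\gamma_iD_i+\sum_i\mu_i\nabla g_i+\sum_j\nu_j\nabla h_j+\sum_\ell\lambda_\ell\nabla(G_\ell H_\ell)(x)=0,\tag{3}
$$

*where $\gamma_i\in p(|D_i^Tx|+\epsilon_i)^{p-1}\operatorname{sign}(D_i^Tx)$, $\mu_i\ge0$, $\mu_ig_i(x)=0$, $\lambda_\ell G_\ell(x)H_\ell(x)\ge0$, and $\lambda_\ell=0$ if $|G_\ell(x)H_\ell(x)|<t$.*

*(b) Whenever $d$ is orthogonal to the gradients of all constraints of (2) active at $x$, and to all $D_i$ with $D_i^Tx=0$, we have*

$$
d^T\nabla^2f(x)d+p(p-1)\sum_i(|D_i^Tx|+\epsilon_i)^{p-2}(D_i^Td)^2+2\sum_\ell\lambda_\ell(\nabla G_\ell^Td)(\nabla H_\ell^Td)\ge0 .
$$

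Condition (b) is the second-order necessary condition of [3] (Definition 9), with the active sets taken at $x$. In all our examples, the active sets of $D$ and $g$ are the same at the iterates and at their limit.

**Definition 4.** *A schedule is a sequence $(t_k,\epsilon^k)\in(0,\infty)\times(0,\infty)^r$ that converges to zero.*

## 3. Convergence of the Approximation Method

The following assumption is in force throughout this section.

**Assumption 1.** *Problem (1) is linear-quadratic and $(t_k,\epsilon^k)$ is a schedule. For $k$ in an infinite subset of $\mathbb N$, the point $x^k$ is a second-order point of (2) with parameters $(t_k,\epsilon^k)$. These points converge to a point $\bar x$ at which MPSC-LI holds.*

Constants in $O(\cdot)$ may depend on the problem and on the sequence. To prove an estimate, it suffices to show that every subsequence has a further subsequence on which it holds. We therefore pass to subsequences freely. In particular, for any two positive sequences that we compare, we assume that their ratio converges in $[0,\infty]$.

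### 3.1. Reduction to the Active Constraints

Put $\alpha_\ell^k=\lambda_\ell^kH_\ell(x^k)$ and $\beta_\ell^k=\lambda_\ell^kG_\ell(x^k)$. The first lemma is a standard multiplier argument; compare [3,4].

**Lemma 1.** *The multipliers $(\gamma^k,\mu^k,\nu^k,\alpha^k,\beta^k)$ converge to W-stationarity multipliers $(\bar\gamma,\bar\mu,\bar\nu,\bar\alpha,\bar\beta)$ of $\bar x$. Moreover, $D_i^Tx^k=0$ for all $i\in I_{D0}$ and all large $k$.*

**Proof.** For $\ell\in I_G$, the switching term in (3) equals

$$
\alpha_\ell^k\Big(\nabla G_\ell+\frac{G_\ell(x^k)}{H_\ell(x^k)}\nabla H_\ell\Big),
$$

and the quotient tends to zero. The case $\ell\in I_H$ is symmetric. Thus (3) expresses the convergent vector $-\nabla f(x^k)-\sum_{i\in I_{D\ne}}\gamma_i^kD_i$ as a combination of vectors converging to the independent family in Definition 2. Hence the coefficients converge, and the first claim follows.

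If $i\in I_{D0}$ and $D_i^Tx^k\ne0$ along a subsequence, then $|\gamma_i^k|=p(|D_i^Tx^k|+\epsilon_i^k)^{p-1}\to\infty$. This contradicts the convergence of $\gamma^k$. □

From now on we mostly omit the index $k$. We may assume that the sets

$$
A=\{\ell:|G_\ell(x^k)H_\ell(x^k)|=t\},\qquad I=\{i:g_i(x^k)=0\}
$$

are constant. Let $A_0=A\cap I_{GH}$. Exchanging $G_\ell$ and $H_\ell$, or changing their signs, alters neither (1) nor (2). So we may assume that, for $\ell\in A$,

$$
0<u_\ell:=G_\ell(x^k)\le\sqrt t\le y_\ell:=H_\ell(x^k),\qquad \theta_\ell:=\frac{u_\ell}{y_\ell}=\frac{t}{y_\ell^2}\to\bar\theta_\ell\in[0,1].
$$

Then $G_\ell(\bar x)=0$, $\lambda_\ell\ge0$ and $\alpha_\ell=\lambda_\ell y_\ell\ge0$. For $\ell\in A\setminus A_0$, the number $y_\ell$ has a positive limit, so $u_\ell,\theta_\ell=O(t)$ and $\lambda_\ell=O(1)$.

Let $V$ be the subspace orthogonal to $D_i$ $(i\in I_{D0})$, $\nabla g_i$ $(i\in I)$ and $\nabla h_j$ $(j\in\mathcal J)$. By Lemma 1, $z:=x^k-\bar x\in V$. On $V$ define

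$$
a_\ell(v)=\nabla G_\ell^Tv,\qquad b_\ell(v)=\nabla H_\ell^Tv,\qquad \Phi_k(v)=f(\bar x+v)+\sum_{i\in I_{D\ne}}(|D_i^T(\bar x+v)|+\epsilon_i)^p .
$$

Then $a_\ell(z)=u_\ell$ for $\ell\in A$, and $b_\ell(z)=y_\ell$ for $\ell\in A_0$.

Let $\Phi$ be the function $\Phi_k$ with $\epsilon=0$. Let $Q$, $C$ and $E$ be its second, third and fourth derivatives at $0$, viewed as symmetric multilinear forms on $V$. Since $f$ is quadratic, $C$ and $E$ depend on their arguments only through their images under $D$. For the same reason, Taylor's formula gives

$$
\begin{aligned}
\Phi_k'(z)[v]&=\Phi'(0)[v]+Q[z,v]+\tfrac12C[z,z,v]+O\big((\|Dz\|^3+\|\epsilon\|)\|Dv\|\big),\\
\Phi_k''(z)[v,v]&=Q[v,v]+C[z,v,v]+\tfrac12E[z,z,v,v]+O\big((\|Dz\|^3+\|\epsilon\|)\|Dv\|^2\big).
\end{aligned}\tag{4}
$$

For $v\in V$ with $Dv\ne0$,

$$
E[v,v,v,v]=p(p-1)(p-2)(p-3)\sum_{i\in I_{D\ne}}|D_i^T\bar x|^{p-4}(D_i^Tv)^4<0.\tag{5}
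$$

The subspace in Definition 3(b) and its limit are

$$
T_k=\{v\in V:a_\ell(v)+\theta_\ell b_\ell(v)=0,\ \ell\in A\},\qquad T=\{v\in V:a_\ell(v)+\bar\theta_\ell b_\ell(v)=0,\ \ell\in A\}.
$$

By MPSC-LI there are vectors $\xi_\ell\in V$, $\ell\in A$, with $a_j(\xi_\ell)=\delta_{j\ell}$ for $j\in A$ and $b_j(\xi_\ell)=0$ for $j\in A_0$. The matrix $\big(a_j(\xi_\ell)+\theta_jb_j(\xi_\ell)\big)_{j,\ell\in A}$ differs from the identity by $O(t)$. Hence the projections onto $T$ and $T_k$ along $\operatorname{span}\{\xi_\ell\}$ satisfy

$$
\begin{aligned}
\pi v&=v-\sum_{\ell\in A}\big(a_\ell(v)+\bar\theta_\ell b_\ell(v)\big)\xi_\ell,\\
\pi_kv&=v-\sum_{\ell\in A}\big(a_\ell(v)+\theta_\ell b_\ell(v)\big)\xi_\ell+O(t\|v\|).
\end{aligned}\tag{6}
$$

Both projections preserve $b_\ell$ for $\ell\in A_0$.

Put $\omega_\ell=\lambda_\ell\theta_\ell\ge0$. For $d\in T_k$ we have $\lambda_\ell a_\ell(d)b_\ell(d)=-\omega_\ell b_\ell(d)^2$. Definition 3 therefore yields, for all $v\in V$,

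$$
\Phi_k'(z)[v]+\sum_{\ell\in A}\alpha_\ell\big(a_\ell(v)+\theta_\ell b_\ell(v)\big)=0,\tag{7}
$$

$$
\Phi_k''(z)[\pi_kv,\pi_kv]\ge2\sum_{\ell\in A_0}\omega_\ell b_\ell(v)^2.\tag{8}
$$

By (8), the form $Q$ is positive semidefinite on $T$. Also $\omega_\ell=O(1)$ for $\ell\in A_0$, because $b_\ell\ne0$ on $V$. Consequently,

$$
\bar\theta_\ell>0\quad\Longrightarrow\quad \ell\in A_0,\quad y_\ell=O(\sqrt t),\quad \alpha_\ell=O(\sqrt t).\tag{9}
$$

It follows that $\bar\alpha_\ell\bar\theta_\ell=0$ for all $\ell\in A$. Using (6) and taking the limit in (7), we obtain

$$
\pi z=z+O(\sqrt t),\qquad \Phi'(0)=-\sum_{\ell\in A}\bar\alpha_\ell a_\ell,\qquad \Phi'(0)[v]=0\ \text{ for } v\in T.\tag{10}
$$

Finally, define

$$
Z=\{v\in T:Q[v,v']=0\text{ for all }v'\in T\},\qquad N=Z\cap\ker D,\qquad s=\operatorname{dist}(z,N)+\sqrt t .
$$

Then $s\to0$ and $\|Dz\|=O(s)$. The next lemma bounds the curvature $\omega_\ell$ according to the size of $y_\ell$.

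**Lemma 2.** *Let $\ell\in A_0$.*

*(i) If $b_\ell$ is not identically zero on $Z$, then $\omega_\ell\to0$.*

*(ii) If $\operatorname{dist}(z,Z)+\sqrt t=o(y_\ell)$, then $\omega_\ell=O(s+\|\epsilon\|+t/y_\ell^2)$.*

*(iii) If $s=o(y_\ell)$, then $\lambda_\ell=O(1)$.*

**Proof.** For (i), insert a fixed $v\in Z$ with $b_\ell(v)\ne0$ into (8). The left side tends to $Q[v,v]=0$.

Let $S=Z$ in case (ii) and $S=N$ in case (iii). In both cases $\operatorname{dist}(z,S)+\sqrt t=o(y_\ell)$. Let $M=\{j\in A_0:y_j=o(y_\ell)\}$.

Suppose that $b_\ell|_S$ lies in the span of the $b_j|_S$, $j\in M$. Evaluating at the point of $S$ nearest to $z$ gives

$$
y_\ell=O\Big(\sum_{j\in M}y_j+\operatorname{dist}(z,S)\Big)=o(y_\ell),
$$

which is impossible. So there is a fixed $v\in S$ with $b_\ell(v)=1$ and $b_j(v)=0$ for $j\in M$.

For $j\in A\setminus M$ we have $y_\ell=O(y_j)$, hence $\theta_j=O(t/y_\ell^2)$ and $\bar\theta_j=0$. Since $v\in T$, we have $a_j(v)+\theta_jb_j(v)=(\theta_j-\bar\theta_j)b_j(v)$ for every $j\in A$. Thus (6) gives $\pi_kv=v+O(t/y_\ell^2)$. From (8), (4) and $Q[v,v]=0$ we get

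$$
2\omega_\ell\le\Phi_k''(z)[v,v]+O(t/y_\ell^2)=O\big((s+\|\epsilon\|)\|Dv\|^2+t/y_\ell^2\big).
$$

This proves (ii). In case (iii) we have $Dv=0$, so $\lambda_\ell=\omega_\ell y_\ell^2/t=O(1)$. □

### 3.2. The Rate of Convergence

**Theorem 1.** *Under Assumption 1,*

$$
\|D(x^k-\bar x)\|=O\big(t_k^{1/4}+\|\epsilon^k\|^{1/2}\big).
$$

*If $\nabla^2f$ is positive definite on $\ker D$, the same bound holds for $\|x^k-\bar x\|$.*

**Proof.** On $N$ the form $Q$ agrees with $\nabla^2f$, so the additional hypothesis gives $N=\{0\}$. Both statements therefore follow from

$$
s^2=O(\sqrt t+\|\epsilon\|).\tag{11}
$$

Suppose that (11) fails, so that $\sqrt t+\|\epsilon\|=o(s^2)$ along a subsequence. We derive a contradiction with (5).

*Step 1: a limiting direction.* Let $A_1=\{\ell\in A_0:y_\ell=O(s)\}$. By Lemma 2(iii) and the bound already noted for $A\setminus A_0$, we have $\lambda_\ell=O(1)$ for all $\ell\in A\setminus A_1$. Define the positive semidefinite form

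$$
\Omega[v,v']=\sum_{\ell\in A_1}\omega_\ell b_\ell(v)b_\ell(v').
$$

At the point of $N$ nearest to $z$, each $b_\ell$ with $\ell\in A_1$ is $O(s)$. Correct this point with a fixed linear right inverse of the map $(b_\ell)_{\ell\in A_1}$ from $N$ onto its range. This gives $\hat z\in N$ with $\|z-\hat z\|=O(s)$ and $b_\ell(\hat z)=0$ for $\ell\in A_1$.

Set $w=\pi z-\hat z\in T$. Then

$$
\|w\|=O(s),\qquad Dw=Dz+O(\sqrt t),\qquad b_\ell(w)=y_\ell\quad(\ell\in A_1).
$$

We may assume that $w/s\to e\in T$. Since $\sqrt t=o(s)$, we have $\operatorname{dist}(e,N)=1$.

For $v\in T$, the $\ell$th summand in (7) is $\alpha_\ell(\theta_\ell-\bar\theta_\ell)b_\ell(v)$. Here $\alpha_\ell\bar\theta_\ell=O(\sqrt t)$ by (9). Also $\alpha_\ell\theta_\ell=\omega_\ell y_\ell=\lambda_\ell u_\ell$, which is $O(\sqrt t)$ for $\ell\notin A_1$. Finally, $Q[\hat z,v]=0$. Thus (4), (7) and (10) give, uniformly in $v\in T$,

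$$
Q[w,v]+\Omega[w,v]+\tfrac12s^2C[e,e,v]=o(s^2)\|v\|.\tag{12}
$$

Taking $v=w$ shows that $Q[w,w]=O(s^3)$. Hence $Q[e,e]=0$ and $e\in Z$. As $e\notin N$, it follows that $De\ne0$.

If $\ell\in A$ and $b_\ell(e)\ne0$, then $s=O(y_\ell)$. Indeed, $y_\ell/s\to b_\ell(e)$ for $\ell\in A_1$, and $y_\ell/s\to\infty$ otherwise. For such $\ell$ we get $\theta_\ell=O(t/s^2)=o(s^2)$ and $\bar\theta_\ell=0$. Therefore $\pi_ke=e+o(s^2)$. Now (8) and (4) yield

$$
2\Omega[e,e]\le C[w,e,e]+\tfrac12s^2E[e,e,e,e]+o(s^2).\tag{13}
$$

It remains to show that $C[w,e,e]\le o(s^2)$.

*Step 2: the curvature along $e$.* By (13), $\omega_\ell=O(s)$ for each $\ell\in A_1$ with $b_\ell(e)\ne0$. Hence $\Omega[w,e]=s\,\Omega[e,e]+o(s^2)$. Taking $v=e$ in (12) gives

$$
2\Omega[e,e]=-sC[e,e,e]+o(s),
$$

while (13) gives $2\Omega[e,e]\le sC[e,e,e]+o(s)$. Adding the two relations, we obtain

$$
\Omega[e,e]=o(s).\tag{14}
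$$

*Step 3: the smaller scales.* Write $w=w_0+w_1$ with $w_0\in Z$ and $w_1\in T\cap Z^\perp$, and put $\rho=\|w_1\|+s^2$. Then $\operatorname{dist}(z,Z)+\sqrt t=O(\rho)$.

Let $A_2$ be the set of $\ell\in A_1$ for which $b_\ell$ is not identically zero on $Z$. We claim that $\omega_\ell y_\ell=o(\rho)$ for every $\ell\in A_2$. There are three cases.

- If $b_\ell(e)\ne0$, then $\omega_\ell=o(s)$ by (14), and $y_\ell=O(s)$.
- If $y_\ell=O(\rho)$, the claim follows from Lemma 2(i).
- Otherwise $y_\ell=o(s)$ and $\rho=o(y_\ell)$. Lemma 2(ii) and $t/y_\ell\le\sqrt t$ give $\omega_\ell y_\ell=O\big((s+\|\epsilon\|)y_\ell+\sqrt t\big)=o(s^2)$.

For $\ell\in A_1\setminus A_2$ we have $b_\ell(w_1)=b_\ell(w)$, so the $\ell$th term of $\Omega[w,w_1]$ is nonnegative. Therefore

$$
\Omega[w,w_1]\ge-o(\rho)\|w_1\|,\qquad \Omega[w,v]=o(\rho)\|v\|\quad(v\in Z).\tag{15}
$$

*Step 4: the contradiction.* Taking $v=w_1$ in (12) and using (15), we get

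$$
Q[w_1,w_1]+\tfrac12s^2C[e,e,w_1]\le o(\rho)\|w_1\|.\tag{16}
$$

The form $Q$ is positive definite on $T\cap Z^\perp$. Hence $\|w_1\|\le O(s^2)+o(\rho)$, which means that $\rho=O(s^2)$. Dropping the first term of (16) now gives $C[e,e,w_1]\le o(s^2)$.

For a fixed $v\in Z$, divide (12) by $s^2$ and use (15). In the limit we get $C[e,e,v]=0$. Consequently $C[w,e,e]=C[w_1,e,e]\le o(s^2)$.

Inequality (13) now forces $E[e,e,e,e]\ge0$. Since $De\ne0$, this contradicts (5). □

### 3.3. Strong Stationarity

**Theorem 2.** *Under Assumption 1, if $\|\epsilon^k\|=o(\sqrt{t_k})$, then $\bar x$ is an S-stationary point of (1).*

**Proof.** By (11), $s=O(t^{1/4})$. Put

$$
\sigma=\sum_{\ell\in A}\alpha_\ell u_\ell,\qquad \bar\sigma=\sum_{\ell\in A}\bar\alpha_\ell u_\ell,\qquad \Gamma=C[z,z,z],\qquad R=t+\|\epsilon\|s .
$$

We bound $\bar\sigma$ by adding the second-order inequalities at $\bar x$ and at $x^k$. The cubic term $\Gamma$ will cancel.

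Taking $v=\xi_\ell$ in (7) and using (4) and (10), we find

$$
Q[z,\xi_\ell]=\bar\alpha_\ell-\alpha_\ell+O(\sqrt t).\tag{17}
$$

For every $\ell\in A$ we have $a_\ell(z)+\theta_\ell b_\ell(z)=2u_\ell+O(t)$. Taking $v=z$ in (7) therefore gives

$$
Q[z,z]=\bar\sigma-2\sigma-\tfrac12\Gamma+O(R).\tag{18}
$$

By (6) and (9), $z-\pi z=\sum_{\ell\in A}(u_\ell+\bar\theta_\ell y_\ell)\xi_\ell=O(\sqrt t)$. By (17) and (9), $Q[z,z-\pi z]=\bar\sigma-\sigma+O(t)$. Since $Q$ is positive semidefinite on $T$,

$$
0\le Q[\pi z,\pi z]=Q[z,z]-2(\bar\sigma-\sigma)+O(t)=-\bar\sigma-\tfrac12\Gamma+O(R).\tag{19}
$$

Similarly, $z-\pi_kz=2\sum_{\ell\in A}u_\ell\xi_\ell+O(t)$. Hence $\|D\pi_kz\|=O(s)$ and

$$
Q[\pi_kz,\pi_kz]=Q[z,z]-4(\bar\sigma-\sigma)+O(t),\qquad C[z,\pi_kz,\pi_kz]=\Gamma+O(s^2\sqrt t).
$$

The quantities $s^2\sqrt t$, $s^4$ and $\|\epsilon\|s^2$ are all $O(t)$. So (4) and (18) give

$$
\Phi_k''(z)[\pi_kz,\pi_kz]=-3\bar\sigma+2\sigma+\tfrac12\Gamma+O(R).
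$$

For $v=z$, the right side of (8) equals $2\sum_{\ell\in A_0}\alpha_\ell u_\ell=2\sigma+O(t)$. Therefore

$$
0\le-3\bar\sigma+\tfrac12\Gamma+O(R).\tag{20}
$$

Adding (19) and (20) gives $4\bar\sigma\le O(R)$. All terms of $\bar\sigma$ are nonnegative, so

$$
\bar\alpha_\ell\,t/y_\ell=O(t+\|\epsilon\|s)\qquad(\ell\in A).
$$

Let $\ell\in A_0$. If $y_\ell=O(s)$, then

$$
\bar\alpha_\ell=O\big(s+\|\epsilon\|s^2/t\big)=O\big(s+\|\epsilon\|/\sqrt t\big)=o(1).
$$

If $s=o(y_\ell)$, then $\alpha_\ell=\lambda_\ell y_\ell\to0$ by Lemma 2(iii). In both cases $\bar\alpha_\ell=0$ and $\bar\beta_\ell=\bar\theta_\ell\bar\alpha_\ell=0$. For $\ell\in I_{GH}\setminus A$, both multipliers vanish because $\lambda_\ell=0$. By Lemma 1, $\bar x$ is S-stationary. □

## 4. Lower Bounds for the Approximation Method

Write $c_j=\binom pj$, and let $P_d(y)=\sum_{j=0}^dc_jy^j$ be the Taylor polynomial of $(1+y)^p$. For $j\ge1$, the sign of $c_j$ is $(-1)^{j-1}$.

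### 4.1. The Threshold for the Parameters

The construction is modeled on the function $-t/y+y^3-\epsilon y$, which has a local minimizer on $(0,\infty)$ exactly when $\epsilon^2>12t$. The first term comes from the relaxed constraint, the second from the $\ell_p$ term, and the third from its regularization.

**Theorem 3.** *Let $m\ge1$ be an integer, and let $(t_k,\epsilon^k)$ be a schedule with*

$$
\limsup_{k\to\infty}\ \|\epsilon^k\|\,/\,t_k^{m/(m+1)}>0 .
$$

*There is a problem (1) in $r+1$ variables with the following properties. The function $f$ is a strongly convex polynomial of degree $2m$, and the only constraint is one switching constraint with affine factors. Along a subsequence, (2) has strict local minimizers $x^k$ that are second-order points and converge to a point $\bar x$ such that*

*(i) MPSC-LI holds at $\bar x$, but $\bar x$ is not S-stationary;*

*(ii) $\|D(x^k-\bar x)\|\ge c\|\epsilon^k\|^{1/(2m)}$ for some $c>0$.*

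**Proof.** After passing to a subsequence and relabeling, we may assume that $\epsilon_1$ is the largest component of $\epsilon$ and that

$$
t\le B\eta^{2m+2},\qquad\text{where }\eta=\epsilon_1^{1/(2m)},
$$

for a constant $B$. For a constant $\kappa>0$ to be chosen, consider

$$
\begin{array}{ll}
\min & \tfrac12(x_1-1)^2-P_{2m}(x_2-1)+\tfrac12\sum_{i=3}^{r+1}x_i^2+\sum_{i=2}^{r+1}|x_i|^p\\[2pt]
\text{s.t.} & (\kappa x_1)(x_2-1)=0 .
\end{array}\tag{21}
$$

We first check strong convexity of the polynomial part. The function $-P_{2m}''$ is $p(1-p)$ times the Taylor polynomial of $(1+y)^{p-2}$ of degree $2m-2$. For $y\le0$, this Taylor polynomial is at least $1$, because its coefficients alternate in sign. For $y>0$, it exceeds $(1+y)^{p-2}$ by the Lagrange form of the remainder. A positive polynomial in one variable has a positive infimum, so $f$ is strongly convex.

MPSC-LI holds at $\bar x=(0,1,0,\dots,0)$. The unique switching multipliers there are $\alpha=1/\kappa$ and $\beta=0$. This proves (i). In fact, increasing $x_1$ is a feasible direction of first-order descent.

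In the approximation of (21), the variables $x_i$ with $i\ge3$ separate and have the strict minimizer $0$. For the other two, put

$$
x_2=1+y,\qquad y=\eta Y,\qquad x_1=\frac{t}{\kappa y}.
$$

As $y,\epsilon_1\to0$,

$$
(1+y+\epsilon_1)^p-P_{2m}(y)=(1+\epsilon_1)^p-1+c_{2m+1}y^{2m+1}(1+o(1))-p(1-p)\epsilon_1y\,(1+o(1)).
$$

After subtracting a constant and dividing by $\eta^{2m+1}$, the objective becomes

$$
\psi(Y)-\frac{t}{\kappa\eta^{2m+2}Y}+o(1),\qquad \psi(Y)=c_{2m+1}Y^{2m+1}-p(1-p)Y,\tag{22}
$$

uniformly on compact subsets of $(0,\infty)$.

The function $\psi$ has a unique minimizer $Y_*$ on $(0,\infty)$. Let

$$
\Delta=\min\{\psi(Y_*/2),\psi(2Y_*)\}-\psi(Y_*)>0,
$$

and choose $\kappa$ with $2B/(\kappa Y_*)<\Delta/2$. For large $k$, the minimum of (22) over $[Y_*/2,2Y_*]$ is attained at an interior point $Y_k$ and not at the endpoints. The function in (22) is analytic and nonconstant, so $Y_k$ is a strict local minimizer.

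Near the corresponding point $x^k$, the constraint reads $x_1\le t/(\kappa y)$, and the objective is strictly decreasing in $x_1$. Hence $x^k$ is a strict local minimizer of (2). The objective is smooth in $(x_1,x_2)$ there, and the active constraint has a nonzero gradient. So $x^k$ is a second-order point, with $\gamma_i=0$ for the rows that vanish. Finally, $x^k\to\bar x$ and $x_2^k-1\ge\eta Y_*/2$, which gives (ii). □

Theorem 2 and the case $m=1$ of Theorem 3 give the exact threshold.

**Corollary 1.** *For a schedule $(t_k,\epsilon^k)$, the following are equivalent.*

*(a) For every linear-quadratic problem (1), every subsequential limit of second-order points of (2) at which MPSC-LI holds is S-stationary.*

*(b) $\|\epsilon^k\|/\sqrt{t_k}\to0$.*

*The equivalence remains true if (a) is restricted to strongly convex $f$ and to second-order points that are strict local minimizers.*

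The case $m=2$ with $r=1$ and $\epsilon=t^{2/3}$ shows that Theorems 1 and 2 both fail for quartic $f$. Letting $m$ grow shows that no rule $\epsilon=t^a$ with $0<a<1$ guarantees S-stationarity for all polynomial objectives, even in two variables.

### 4.2. The Exponents in the Rate

For $m=1$, Theorem 3(ii) shows that the bound in Theorem 1 is attained, up to a constant and along a subsequence, whenever $\|\epsilon\|$ is at least of order $\sqrt t$. So the exponent $1/2$ cannot be increased. To treat the exponent $1/4$, we use a chain of switching constraints whose variables have geometrically increasing sizes.

**Theorem 4.** *For each integer $m\ge1$, there are a linear-quadratic problem (1) in $2m+3$ variables, with strongly convex $f$, and a feasible point $\bar x$ satisfying MPSC-LI, with the following property. For every schedule with $\|\epsilon^k\|=O(t_k)$ and all large $k$, problem (2) has local minimizers $x^k\to\bar x$ that are second-order points and satisfy*

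$$
\|D(x^k-\bar x)\|\ge c\,t_k^{\frac14+\frac1{8m+4}}\qquad\text{for some }c>0 .
$$

**Proof.** The variables are $x=(x_0,u_0,\dots,u_m,y_0,\dots,y_m)$. The constraints are $x_0=1$ and $u_jy_j=0$ for $0\le j\le m$. Let $\mathcal L$ consist of the linear forms

$$
\pm u_j,\quad \pm y_j\quad(0\le j\le m),\qquad y_0+y_m,\qquad y_0-y_m .
$$

The components of $Dx$ are $x_0+L(u,y)$ for $L\in\mathcal L$. Put

$$
q(u,y)=(u_0-y_0)^2-u_0y_0+\sum_{j=1}^mu_j(y_{j-1}-y_j),
$$

$$
f(x)=\tfrac12(x_0-1)^2+\kappa\,q(u,y)-\sum_{L\in\mathcal L}P_2\big(L(u,y)\big).
$$

Since $c_2<0$ and $\sum_LL^2$ is positive definite in $(u,y)$, we can fix $\kappa>0$ so small that $f$ is strongly convex. MPSC-LI holds at $\bar x=(1,0,\dots,0)$, where $I_{D0}=\emptyset$.

Let $F_k(u,y)$ be the objective of (2) on $x_0=1$. Near $\bar x$, regularization changes the gradient by $O(\|\epsilon\|)=O(t)$. The cubic terms from the pairs $\pm u_j$ and $\pm y_j$ cancel. Hence

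$$
F_k(u,y)-F_k(0,0)=\kappa q(u,y)+2c_3y_0^3+6c_3y_0y_m^2+O\big(\|(u,y)\|^4+t\|(u,y)\|\big).\tag{23}
$$

Let $\eta=t^{1/(4m+2)}$. On the manifold where all $u_jy_j=t$, introduce coordinates $(W,Y)\in\mathbb R\times(0,\infty)^m$ by

$$
y_0=\sqrt t\,(1+\sqrt\eta\,W),\qquad y_j=\sqrt t\,\eta^{-j}Y_j\quad(1\le j\le m),\qquad u_j=t/y_j\quad(0\le j\le m).
$$

Uniformly on compact sets of $(W,Y)$, we have $\|(u,y)\|=O(\eta^{m+1})$ and

$$
q=-(m+1)t+t\eta\Big(4W^2+\frac1{Y_1}+\sum_{j=2}^m\frac{Y_{j-1}}{Y_j}+o(1)\Big),\qquad y_0y_m^2=t\eta\,\big(Y_m^2+o(1)\big).
$$

The other terms in (23) are $O(t\eta^2)$. After subtracting a constant and dividing by $t\eta$, the restriction of $F_k$ therefore converges locally uniformly to

$$
\Psi(W,Y)=\kappa\Big(4W^2+\frac1{Y_1}+\sum_{j=2}^m\frac{Y_{j-1}}{Y_j}\Big)+6c_3Y_m^2 .
$$

The sublevel sets of $\Psi$ are compact in $\mathbb R\times(0,\infty)^m$. Indeed, a bound on $\Psi$ bounds $W$, bounds $Y_1,\dots,Y_m$ successively from below, and bounds $Y_m,\dots,Y_1$ successively from above. For large $k$, the minimum of the restricted objective over $\{\Psi\le\min\Psi+1\}$ is thus attained at an interior point. Let $x^k$ be the corresponding point.

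This point is a local minimizer on the manifold, whose defining gradients are independent. It therefore satisfies the Lagrange condition and the second-order condition on the tangent space. Since $u_j=O(\sqrt t)$ and $\sqrt t=O(y_j)$, its multipliers satisfy

$$
\lambda_j=-\frac1{y_j}\frac{\partial F_k}{\partial u_j}=-\frac{\kappa}{y_j}\frac{\partial q}{\partial u_j}+O\Big(\frac{u_j^3+t}{y_j}\Big)\longrightarrow\kappa>0 .
$$

Here we used $u_0/y_0\to1$ and $y_{j-1}/y_j\to0$. Hence $x^k$ is a second-order point of (2).

Near $x^k$, the function $F_k$ decreases in every $u_j$, and the relaxed constraints read $u_j\le t/y_j$. So $x^k$ is also a local minimizer of (2). Finally, $x^k\to\bar x$ and

$$
\|D(x^k-\bar x)\|\ge y_m\ge c\,\eta^{m+1}=c\,t^{\frac14+\frac1{8m+4}} .\qquad\square
$$

### 4.3. The Qualification

The last example couples a switching pair through two inequalities, a device familiar from complementarity constraints [9].

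**Proposition 1.** *Consider*

$$
\min\ -x_1-x_2+\tfrac12x_3+|x_4|^p\qquad\text{s.t.}\quad x_1-x_2\le x_3,\quad x_2-x_1\le x_3,\quad x_1x_2=0 .
$$

*For all $t,\epsilon>0$, the point $(\sqrt t,\sqrt t,0,0)$ is a second-order point of (2). Its limit $0$ as $t\to0$ satisfies MPSC-MF and is not M-stationary.*

**Proof.** Equation (3) holds with $\mu_1=\mu_2=1/4$, $\lambda=1/\sqrt t$ and $\gamma=0$. The vectors

$$
(1,-1,-1,0),\qquad(-1,1,-1,0),\qquad(1,1,0,0),\qquad(0,0,0,1)
$$

span $\mathbb R^4$. So the subspace in Definition 3(b) is $\{0\}$, and that condition holds.

At the origin, the third component of a vanishing combination in Definition 2 gives $\mu_1+\mu_2=0$. With $\mu\ge0$, all coefficients then vanish, so MPSC-MF holds.

Every W-stationarity multiplier at the origin satisfies $\mu\ge0$, $\mu_1+\mu_2=1/2$, $\alpha=1-\mu_1+\mu_2$ and $\beta=1+\mu_1-\mu_2$. Thus $\alpha,\beta\ge1/2$, and the origin is not M-stationary. □

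Under MPSC-MF, therefore, the W-stationarity asserted in [3] (Theorem 7) cannot be upgraded to M-stationarity by adding the second-order condition, whatever the schedule.

## 5. Conclusions

Theorem 8 of [3] does not hold as stated, and replacing MPSC-MF by MPSC-LI is not enough to repair it. For linear-quadratic problems under MPSC-LI, its conclusion holds for exactly those schedules with $\|\epsilon\|=o(\sqrt t)$. For such schedules $Dx$ converges at the rate $O(t^{1/4})$, and $1/4$ is the best exponent valid in all dimensions.

Two questions are not settled here. We have not determined the best exponent of $t$ in a fixed dimension. For objectives of degree $2m\ge4$, we have shown only that $\|\epsilon\|=o(t^{m/(m+1)})$ is necessary, and we do not claim that it is sufficient.
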